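\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\one}{\mathds{1}}

\title{\LARGE \bf A Universal Detector for Covert Misguidance of Nonlinear Vehicles\\ by Attackers with Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the hypothesis testing game between an attacker, who adds a finite-energy signal to the Brownian disturbance of a vehicle, and a detector, who observes the sum. The vehicle may be nonlinear and of any dimension. The unsafe event is arbitrary and has probability $p$ without attack. For every false alarm rate $\epsilon\le p$, we construct one causal, possibly randomized detector that misses any attack of success rate $\gamma$ with probability at most $\Phi(s\sqrt{1+g^2}-\Phi^{-1}(\gamma))$. Here $s=\Phi^{-1}(p)-\Phi^{-1}(\epsilon)$, and the attacker may use any randomized feedback from a sensor with incremental $L^2$ gain $g$ and unit white noise. The detector knows neither the attack nor the sensor. For every linear sensor, the bound is the exact worst case over unsafe events. We also find the small-noise limit of the value of the game for smooth nonlinear models whose minimum-energy attack is unique and active up to the final time.
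\end{abstract}

\section{Introduction}
An attacker can steer a vehicle off course with a signal that resembles wind or current, as the field experiment \cite{bhatti} showed. The operator then needs to know how reliably such an attack can be detected at a prescribed false alarm rate, when the attack policy is unknown and the horizon is finite.

Much of the literature approaches this question through relative entropy, which Stein's lemma justifies for long horizons \cite{bai,guo}. Patil et al.\ \cite{patil} extended that approach to nonlinear continuous-time systems, and left the search for a better finite-horizon measure open. A likelihood-based design of attacks on partially observed linear systems is given in \cite{zhou}.

Tanaka, Sawada, Watanabe and Iwamoto \cite{tanaka} worked with the error probabilities themselves. They considered a scalar integrator, a threshold on the terminal state, and deterministic open-loop attacks. If $p$ is the nominal probability of crossing the threshold, $\epsilon$ the false alarm rate and $c$ the required success rate, their saddle point has miss probability
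\begin{equation}\label{eq:tswi}
\Phi\big(\Phi^{-1}(p)-\Phi^{-1}(\epsilon)-\Phi^{-1}(c)\big).
\end{equation}
They also gave an example with $\epsilon<p$ in which feedback defeats their detector with probability one. They asked what happens under feedback, for nonlinear and high-dimensional vehicles, and at finite horizons in such games.

In general there are many ways to reach the unsafe event, and a likelihood ratio test tuned to one of them can miss the others. If $\epsilon\ge p$, the detector can afford an alarm on every unsafe trajectory, so that no attack both succeeds and goes unnoticed. We treat the other regime, $\epsilon\le p$, for attackers with noisy measurements and a detector that sees the total forcing of the vehicle. Our contributions are as follows.
\begin{enumerate}
\item We construct a detector that simulates a \emph{shadow vehicle}. The shadow receives the observed forcing plus a corrective input of fixed energy, and the alarm is raised if it becomes unsafe anyway. We prove a miss probability bound that holds for all attacks at once. The model enters it only through $p$ and the gain $g$ of the attacker's sensor (Theorem~\ref{thm:main}).
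\item We determine the small-noise limit of the value for smooth nonlinear vehicles and sensors, assuming that the minimum-energy attack is unique and active up to the final time (Theorem~\ref{thm:small}). For terminal unsafe regions it is given by a Riccati equation.
\item We show that the bound of Theorem~\ref{thm:main} is the exact worst case for every linear sensor (Corollary~\ref{cor:worst}). In particular, for $\epsilon\le p<c$, \eqref{eq:tswi} is the largest value of the randomized open-loop game over all vehicles and all unsafe events of probability $p$.
\end{enumerate}

The closest mathematical work concerns Talagrand's convolution conjecture in Gaussian space. Eldan and Lee \cite{eldanlee} and Lehec \cite{lehec} used adapted perturbations of Brownian motion to show that a semiconvex log-likelihood ratio cannot concentrate at a large value; see also \cite{gozlan,shaposhnikov}. Those results concern one given density. Our perturbation is built from the unsafe event alone, which is why one detector serves against all attacks, and no convexity is needed. The sources of our two basic tools are given in Section~\ref{sec:prelim}.

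\subsubsection*{Notation}
$\Phi$ is the standard normal distribution function, and
\[
\Psi_\rho(u):=\Phi(\Phi^{-1}(u)-\rho),\quad u\in[0,1],\ \rho\ge0 .
\]
$\W$ is the space of continuous paths $z:[0,T]\to\mathbb{R}^n$ with $z(0)=0$. It carries the norm $\|\cdot\|_\infty$ and the Wiener measure $P$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,T]$, and $Iu(t):=\int_0^tu$. Integrals without limits are over $[0,T]$, and products of vectors are inner products. A functional of time and a path is \emph{causal} if it is progressively measurable for the canonical filtration.

\section{Problem formulation}\label{sec:problem}
The vehicle is driven by a forcing $z$, and the attacker receives a measurement $y$:
\begin{subequations}\label{eq:loop}
\begin{align}
dz(t)&=\theta(t,y,U)\,dt+dw(t), & z(0)&=0,\\
dy(t)&=h(t,z)\,dt+dv(t), & y(0)&=0 .
\end{align}
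\end{subequations}
Here $w$ and $v$ are independent standard Brownian motions, and $U$ is an independent uniform seed known to the attacker at time $0$. The \emph{sensor} $h$ is causal, with $h(z):=h(\cdot,z)\in L^2$ for every $z$. It has \emph{gain} $g$ if
\begin{equation}\label{eq:gain}
\|h(z+Iu)-h(z)\|\le g\|u\|\quad\forall z\in\W,\ u\in L^2 .
\end{equation}
An \emph{attack} is a functional $\theta$, causal in $y$, for which \eqref{eq:loop} has a weak solution with $\|\theta\|<\infty$ almost surely. No other bound on $\theta$ is imposed. The case $h=0$, $g=0$ gives the randomized open-loop attacks.

The \emph{unsafe event} is any Borel set $A\subset\W$ with $p:=P(A)\in(0,1)$. The vehicle enters the game only through $A$ and $h$. The main example is
\begin{equation}\label{eq:vehicle}
dx=f(x)\,dt+B\,dz,\qquad h(t,z)=H(x(t)),
\end{equation}
with $x(0)$ fixed and $f,H$ Lipschitz, where $A$ is any event defined by the trajectory $x$. If $B$ has full column rank, observing $x$ is equivalent to observing $z$. Gronwall's inequality gives a finite gain. If $(f(x)-f(x'))(x-x')\le-\lambda|x-x'|^2$ with $\lambda>0$, one can take $g=\mathrm{Lip}(H)|B|/\lambda$ for every $T$. The model of \cite{tanaka} is $n=1$, $x=z$, $h=0$ and $A=\{z(T)>Td\}$.

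A \emph{detector} is a Borel map $\phi:\W\to[0,1]$, the probability of an alarm given $z$. The false alarm rate, miss probability and success rate are
\begin{gather*}
\alpha(\phi):=\E^P\phi,\qquad \beta(\theta,\phi):=1-\E_\theta\,\phi(z),\\
\gamma(\theta):=\Pr\nolimits_\theta\{z\in A\}.
\end{gather*}
For $\epsilon\in(0,p]$ and $c\in(0,1)$, the upper and lower values are
\begin{align*}
\beta^+&:=\inf_{\phi:\alpha(\phi)\le\epsilon}\ \sup_{\theta:\gamma(\theta)\ge c}\beta(\theta,\phi),\\
\beta^-&:=\sup_{\theta:\gamma(\theta)\ge c}\ \inf_{\phi:\alpha(\phi)\le\epsilon}\beta(\theta,\phi),
\end{align*}
with $\sup\emptyset=0$. Always $\beta^-\le\beta^+$. Throughout,
\begin{equation}\label{eq:s}
s:=\Phi^{-1}(p)-\Phi^{-1}(\epsilon)\ge0 .
\end{equation}

\section{Preliminaries}\label{sec:prelim}
\subsection{Girsanov's theorem}
Let $b(t,Z,U)$ be causal in $Z$, and let $\tau\le T$ be a stopping time on path space. Consider a filtered space with a Brownian motion $W$ and a uniform seed $U$ that is measurable at time $0$. A continuous adapted process $Z$ with $Z(0)=0$ \emph{solves} $(b,\tau)$ if
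\[
dZ=b(t,Z,U)\,dt+dW\ \text{ on }[0,\tau(Z)]
\]
and $\int_0^\tau|b|^2dt<\infty$ almost surely. For every bounded function $\psi$ of $U$ and the stopped path $Z(\cdot\wedge\tau)$, we then have
\begin{equation}\label{eq:girsanov}
\E\psi=\E^R\Big[\psi\exp\Big(\int_0^\tau b\,dZ-\frac12\int_0^\tau|b|^2dt\Big)\Big].
\end{equation}
Under $R$, $Z$ is a Brownian motion independent of $U$, and the exponential is set to zero where $\int_0^\tau|b|^2dt=\infty$. This standard formula \cite[Ch.~7]{liptser} follows by applying Girsanov's theorem until the energy of $b$ reaches $j$, restricting to $\{\int_0^\tau|b|^2dt<j\}$, and letting $j\to\infty$.

In particular, the law of the stopped solution is unique. Also, under every attack, the law of $z$ is absolutely continuous with respect to $P$.

\subsection{Neyman--Pearson lemma}
The next lemma limits the effect of an adapted perturbation of bounded energy. It is a continuous-time form of the fully adaptive composition theorem for Gaussian differential privacy \cite{smith,koskela}.

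\begin{lemma}\label{lem:np}
Let $Z$ solve $(b,\tau)$. Let $Z'$ satisfy the same conditions, except that
\[
dZ'=\big(b(t,Z',U)+\Delta(t)\big)dt+dW\ \text{ on }[0,\tau(Z')],
\]
where $\Delta$ is progressively measurable and $\int_0^{\tau(Z')}|\Delta|^2dt\le\rho^2$ almost surely. Then every $[0,1]$-valued Borel function $\psi$ of the stopped path satisfies
\[
\E\psi(Z')\ge\Psi_\rho\big(\E\psi(Z)\big).
\]
\end{lemma}
\begin{proof}
The case $\rho=0$ is \eqref{eq:girsanov}, so let $\rho>0$. Add an independent standard normal variable $N$ to the space of $Z'$, and put
\[
M:=\int_0^\tau\Delta\,dW+\Big(\rho^2-\int_0^\tau|\Delta|^2dt\Big)^{1/2}N .
\]
Integrating out $N$ and using Novikov's criterion gives $\E e^{\lambda M}=e^{\lambda^2\rho^2/2}$ for all real $\lambda$. Hence $M\sim\mathcal N(0,\rho^2)$.

Let $\hat Q$ have density $e^{-M-\rho^2/2}$, so that $M\sim\mathcal N(-\rho^2,\rho^2)$ under $\hat Q$. After $N$ is integrated out, this density is the Girsanov density that makes $W+\int_0^{\cdot\wedge\tau}\Delta\,dt$ a Brownian motion. Thus $Z'$ solves $(b,\tau)$ under $\hat Q$, and \eqref{eq:girsanov} gives $\E^{\hat Q}\psi(Z')=\E\psi(Z)=:u$.

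By the Neyman--Pearson lemma, among $[0,1]$-valued variables with $\hat Q$-mean $u$, the original mean is smallest for the indicator of $\{M\le-\rho^2+\rho\Phi^{-1}(u)\}$. This event has probability $\Psi_\rho(u)$.
\end{proof}

\subsection{Every event is an adapted half-space}
The martingale of conditional probabilities of a set is a known tool in Gaussian isoperimetry \cite{barthe}, and Eldan \cite{eldan} compared it with that of a half-space by a time change. We use this idea in the following exact form.

\begin{lemma}\label{lem:half}
Let $A\subset\W$ be Borel with $p=P(A)\in(0,1)$. There is a causal $\xi$ with $\|\xi(z)\|\le1$ for all $z$ such that, $P$-almost surely, $\|\xi(z)\|=1$ and
\begin{equation}\label{eq:half}
z\in A\iff \Phi^{-1}(p)+\int\xi(t,z)\,dz(t)>0 .
\end{equation}
For $\lambda\in\mathbb{R}$, let $P_\lambda$ have density $\exp(\lambda\int\xi\,dz-\lambda^2/2)$ with respect to $P$. Then $z-\lambda I\xi(z)$ is a Brownian motion under $P_\lambda$ in the filtration of $z$, and
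\begin{equation}\label{eq:tilt}
P_\lambda(A)=\Phi(\Phi^{-1}(p)+\lambda).
\end{equation}
\end{lemma}
\begin{proof}
By martingale representation,
\[
M(t):=P(A\mid\mathcal F_t)=p+\int_0^tm\,dz .
\]
Let $\tau\le T$ be the first time at which $M\in\{0,1\}$. Since $M$ is absorbed there, $M(\tau)=\one_A$. For $t<\tau$ define
\begin{gather*}
a(t):=\Phi^{-1}(M(t)),\qquad b(t):=m(t)/\Phi'(a(t)),\\
\omega(t):=\exp\Big(-\frac12\int_0^t|b|^2dt'\Big),\qquad \xi(t):=\omega(t)b(t),
\end{gather*}
and put $\xi(t)=0$ for $t\ge\tau$. It\^o's formula gives $da=b\,dz+\frac12a|b|^2dt$ on $[0,\tau)$. Therefore, for $t<\tau$,
\begin{gather*}
\omega(t)a(t)=\Phi^{-1}(p)+\int_0^t\xi\,dz=:Y(t),\\
\int_0^t|\xi|^2dt'=1-\omega(t)^2 .
\end{gather*}
So $\|\xi\|\le1$, and $Y$ is a continuous martingale on all of $[0,T]$.

As $t\uparrow\tau$, $a(t)$ tends to $+\infty$ on $A$ and to $-\infty$ off $A$, while $\omega(t)a(t)$ has the finite limit $Y(T)$. Hence $\omega(t)\to0$, which gives $\|\xi\|=1$. Also $Y(T)\ge0$ on $A$ and $Y(T)\le0$ off $A$.

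Because $\|\xi\|=1$, Novikov's criterion shows as before that $\int\xi\,dz\sim\mathcal N(0,1)$. Thus $Y(T)\ne0$ almost surely, and \eqref{eq:half} follows. Choose a causal version of $\xi$ and set it to zero once its energy reaches one, so that $\|\xi(z)\|\le1$ everywhere.

The Brownian property under $P_\lambda$ is Girsanov's theorem. Under $P_\lambda$ we have $\int\xi\,dz\sim\mathcal N(\lambda,1)$, which gives \eqref{eq:tilt}.
\end{proof}

\section{Main Results}
Let $\xi$ be given by Lemma~\ref{lem:half}. From the observed $z$, the detector generates a \emph{shadow} $\tilde z$ satisfying
\begin{equation}\label{eq:shadow}
d\tilde z(t)=dz(t)-s\,\xi(t,\tilde z)\,dt,\qquad\tilde z(0)=0,
\end{equation}
and raises the alarm if $\tilde z\in A$.

Since $\xi$ is only measurable, we must say which solution is used. Give $\tilde z$ the law $P_{-s}$ and set $z=\tilde z+sI\xi(\tilde z)$. By Lemma~\ref{lem:half}, $z$ has law $P$. Let $K(z,\cdot)$ be a regular conditional law of $\tilde z$ given $z$. The detector draws $\tilde z$ from $K(z,\cdot)$ using private randomness, so that
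\begin{equation}\label{eq:phistar}
\phi^*(z):=K(z,A).
\end{equation}
For $P$-almost every $z$, $K(z,\cdot)$ is carried by solutions of \eqref{eq:shadow}. No randomness is used if that solution is unique.

The kernel $K$ is causal, in the sense that the law of $\tilde z|_{[0,t]}$ under $K(z,\cdot)$ is $P$-almost surely a function of $z|_{[0,t]}$. Indeed, $z$ is a Brownian motion in the filtration of $\tilde z$, so its increments after $t$ are independent of $(z,\tilde z)|_{[0,t]}$.

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le p<1$. The detector $\phi^*$, which depends only on $A$ and $\epsilon$, has $\alpha(\phi^*)=\epsilon$. For every sensor of gain $g$ and every attack $\theta$,
\begin{equation}\label{eq:main}
\beta(\theta,\phi^*)\le\Phi\Big(s\sqrt{1+g^2}-\Phi^{-1}(\gamma(\theta))\Big).
\end{equation}
More generally, for every Borel set $E\subset\W$,
\begin{equation}\label{eq:allE}
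\Pr\nolimits_\theta\{\tilde z\in E\}\ge\Psi_{s\sqrt{1+g^2}}\big(\Pr\nolimits_\theta\{z\in E\}\big).
\end{equation}
\end{theorem}

\begin{remark}
Let $p=10^{-3}$ and $\epsilon=10^{-6}$. On any vehicle, an attack with success rate $0.999$ is detected with probability at least $0.92$ if $g=0$, and at least $0.76$ if $g=1$. Raising the alarm on a random fraction $\epsilon/p$ of the unsafe trajectories would detect it with probability below $0.001$.
\end{remark}

\begin{remark}
Suppose $A=\{\tau_A\le T\}$, where $\tau_A$ is the entrance time into a closed unsafe region. By causality, the alarm can be raised at time $\tau_A(\tilde z)$. Taking $E=\{\tau_A\le t\}$ in \eqref{eq:allE} bounds the probability of an alarm by time $t$ from below, for every $t$.
\end{remark}

\begin{remark}
For \eqref{eq:vehicle} with a terminal unsafe region, let $\Phi(a(t,x))$ be the nominal probability of ending there from $(t,x)$. When $a$ is smooth for $t<T$, the shadow vehicle is
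\begin{align*}
d\tilde x&=f(\tilde x)dt+B\big(dz-s\,\omega B^\top\nabla a(t,\tilde x)dt\big),\\
\dot\omega&=-\tfrac12|B^\top\nabla a(t,\tilde x)|^2\omega,\qquad\omega(0)=1 .
\end{align*}
In the model of \cite{tanaka} this gives $\xi\equiv1/\sqrt T$, and $\phi^*$ is the terminal threshold test found there.
\end{remark}

Our second result gives the value of an individual game in the small-noise limit. Replace $w,v$ in \eqref{eq:loop} by $\eta w,\eta v$, and let $A=\{F>0\}$. Dividing $z$ and $y$ by $\eta$ gives a game of the form in Section~\ref{sec:problem}, with nominal risk $p_\eta:=\Pr\{F(\eta w)>0\}$. We assume:
\begin{itemize}
\item[(A1)] $F:\W\to\mathbb{R}$ is continuous and $F(0)<0$. The problem $\min\{\|u\|:F(Iu)\ge0\}$ has a unique solution $u^\circ$. Write $u^\circ=re$ with $r>0$, $\|e\|=1$, and put $z^\circ:=Iu^\circ$.
\item[(A2)] $F$ and $h:\W\to L^2$ are continuously Fr\'echet differentiable near $z^\circ$, and $DF(z^\circ)\ne0$.
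\item[(A3)] $\int_t^T|e|^2dt'>0$ for every $t<T$.
\end{itemize}
Define the operator $G:=Dh(z^\circ)\circ I$ on $L^2$, and
\begin{equation}\label{eq:sigma}
\sigma^2:=\langle e,(\mathrm{Id}+G^*G)^{-1}e\rangle,\qquad\sigma\in(0,1].
\end{equation}

\begin{theorem}\label{thm:small}
Assume (A1)--(A3). Fix $s>0$ and $c\in(0,1)$, and let the false alarm budget be $\epsilon_\eta:=\Psi_s(p_\eta)$. As $\eta\to0$, we have $\Phi^{-1}(p_\eta)=-r/\eta+o(1)$ and
\begin{equation}\label{eq:limit}
\lim\beta^-=\lim\beta^+=\Phi\big(s/\sigma-\Phi^{-1}(c)\big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:worst}
For every sensor of gain $g$, every $A$ and every $\epsilon\le p$,
\begin{equation}\label{eq:valuebound}
\beta^-\le\beta^+\le\Phi\big(s\sqrt{1+g^2}-\Phi^{-1}(c)\big).
\end{equation}
\begin{itemize}
\item[(i)] If $h=0$, $g=0$, $c>p$ and $A=\{\int e\,dz>-\Phi^{-1}(p)\}$ for a deterministic unit vector $e\in L^2$, then equality holds.
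\item[(ii)] Let $h:\W\to L^2$ be any bounded linear sensor, and let $g=\|h\circ I\|$ be its least gain. Fix $s>0$ and $c\in(0,1)$. Then the supremum of $\beta^-$ over all $A$, with $\epsilon=\Psi_s(P(A))$, equals the right side of \eqref{eq:valuebound}.
\end{itemize}
\end{corollary}

The proof of Theorem~\ref{thm:small} uses two expressions for $\sigma$, one for each player:
\begin{align}
\sigma^2&=\min_{l}\big(\|e-G^*l\|^2+\|l\|^2\big),\label{eq:primal}\\
\sigma^{-2}&=\min_{k:\langle e,k\rangle=1}\big(\|k\|^2+\|Gk\|^2\big).\label{eq:dual}
\end{align}
Both problems are convex and quadratic. With $S=(\mathrm{Id}+G^*G)^{-1}$, their minimizers are $l=GSe$ and $k=Se/\sigma^2$.

\begin{remark}
Consider \eqref{eq:vehicle} with $F=\Gamma(x(T))$ and continuously differentiable $f,H,\Gamma$. Let $J(t)$ and $C(t)$ be the Jacobians of $f$ and $H$ along the trajectory driven by $z^\circ$, and let $\mathsf n$ be the gradient of $\Gamma$ at its endpoint. Then \eqref{eq:primal} is a normalized Kalman--Bucy error variance of the linearized model. That is, $\sigma^2=\mathsf n^\top\Sigma(T)\mathsf n/\mathsf n^\top\Sigma_0(T)\mathsf n$, where
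\[
\dot\Sigma=J\Sigma+\Sigma J^\top+BB^\top-\Sigma C^\top C\Sigma,\quad\Sigma(0)=0,
\]
and $\Sigma_0$ solves the same equation with $C=0$. For the vehicle of \cite{tanaka} with the position sensor $h=\kappa x(t)$, $\kappa>0$, we get $\sigma^2=\tanh(\kappa T)/(\kappa T)$.
\end{remark}

Subsection~\ref{sec:proofmain} proves Theorem~\ref{thm:main}. Subsections~\ref{sec:risk}--\ref{sec:upper} prove Theorem~\ref{thm:small}, and Subsection~\ref{sec:worst} proves Corollary~\ref{cor:worst}.

\subsection{Performance of the shadow detector}\label{sec:proofmain}
Without attack, $\tilde z$ has law $P_{-s}$. By \eqref{eq:tilt} and \eqref{eq:s}, $\alpha(\phi^*)=P_{-s}(A)=\epsilon$.

Now fix an attack. Given $(z,y,U)$, the shadow has law $K(z,\cdot)$. Since the law of $z$ is absolutely continuous with respect to $P$, both \eqref{eq:shadow} and the causality of $K$ hold almost surely under the attack.

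Let $\mathcal G_t$ be generated by $U$ and $(z,y)|_{[0,t]}$. By \eqref{eq:loop}, $(w,v)$ is adapted to $(\mathcal G_t)$, so it is a Brownian motion in this filtration. We claim that it remains one when $\tilde z|_{[0,t]}$ is added to $\mathcal G_t$. Let $X_1,X_2,X_3$ be bounded, where $X_1$ depends on the increments of $(w,v)$ after $t$, $X_2$ is $\mathcal G_t$-measurable, and $X_3$ depends on $\tilde z|_{[0,t]}$. By causality, $\bar X_3:=\E[X_3\mid z,y,U]$ is $\mathcal G_t$-measurable. Hence
\[
\E[X_1X_2X_3]=\E[X_1X_2\bar X_3]=\E[X_1]\,\E[X_2X_3],
\]
which proves the claim.

We now pair the shadow with the attacker's actual measurement:
\begin{align*}
d\tilde z&=\big(\theta(t,y,U)+\Delta_1\big)dt+dw,\\
dy&=\big(h(t,\tilde z)+\Delta_2\big)dt+dv,
\end{align*}
where $\Delta_1=-s\xi(\tilde z)$ and $\Delta_2=h(z)-h(\tilde z)$. So $(\tilde z,y)$ obeys the closed loop \eqref{eq:loop}, with the same policy $\theta$, perturbed by $\Delta=(\Delta_1,\Delta_2)$. The unperturbed drift $(\theta,h(\tilde z))$ has finite energy almost surely. Since $z=\tilde z+sI\xi(\tilde z)$, \eqref{eq:gain} gives
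\[
\|\Delta\|^2\le s^2+g^2s^2 .
\]
Lemma~\ref{lem:np} with $Z=(z,y)$, $Z'=(\tilde z,y)$ and $\tau=T$ yields \eqref{eq:allE}. Taking $E=A$ gives \eqref{eq:main}. This proves Theorem~\ref{thm:main}.

\subsection{Nominal risk under small noise}\label{sec:risk}
Assume (A1)--(A3). The set $\mathcal K:=\{Iu:\|u\|\le r\}$ is compact in $\W$. By (A1), $F\le0$ on $\mathcal K$, with equality exactly at $z^\circ$.

Let $\ell:=DF(z^\circ)$. Since $I$ has dense range, $\ell\circ I\neq0$. The Lagrange condition then shows that $\ell(Iu)$ is a positive multiple of $\langle e,u\rangle$. Rescale $F$ so that $\ell(Iu)=\langle e,u\rangle$.

A bounded linear functional on $\W$ agrees almost surely with the Wiener integral of the element of $L^2$ that represents its composition with $I$. Thus, for each $l\in L^2$, almost surely,
\begin{equation}\label{eq:wiener}
\ell(w)=\int e\,dw,\quad \langle l,Dh(z^\circ)w\rangle=\int G^*l\,dw .
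\end{equation}

The open-loop attack $u^\circ$ has success rate $\Pr\{F(z^\circ+\eta w)>0\}$, which tends to $\Pr\{\ell(w)>0\}=\frac12$. Apply Lemma~\ref{lem:np} to $z/\eta$ with $\Delta=-u^\circ/\eta$. This gives $\Phi^{-1}(p_\eta)\ge-r/\eta+o(1)$.

The reverse inequality is an instance of Gaussian isoperimetry \cite{borell}, which we can read off from Lemma~\ref{lem:half}. Apply that lemma to $\{\zeta:F(\eta\zeta)>0\}$ with $\lambda=r/\eta$. Under $P_\lambda$ we have $\eta\zeta=\eta W+rI\xi$, where $W$ is a Brownian motion and $rI\xi\in\mathcal K$. Hence
\begin{equation}\label{eq:iso}
\Phi\Big(\Phi^{-1}(p_\eta)+\frac r\eta\Big)\le\Pr\Big\{\max_{z'\in\mathcal K}F(z'+\eta W)>0\Big\}.
\end{equation}

Fix a path $W$ with $\ell(W)<0$. Suppose that $F(z_\eta+\eta W)>0$ with $z_\eta\in\mathcal K$ along a sequence $\eta\to0$. By compactness and continuity, $z_\eta\to z^\circ$. Then (A2) gives
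\[
F(z_\eta+\eta W)=F(z_\eta)+\eta\ell(W)+o(\eta)<0
\]
for small $\eta$, a contradiction. By the reverse Fatou lemma, the right side of \eqref{eq:iso} has limit superior at most $\frac12$.

Therefore $\Phi^{-1}(p_\eta)=-r/\eta+o(1)$. Since $\log\Phi(-t)=-t^2/2+O(\log t)$ as $t\to\infty$, it follows that
\begin{subequations}\label{eq:logs}
\begin{align}
\log p_\eta&=-r^2/(2\eta^2)+o(1/\eta),\\
\log\epsilon_\eta&=-r^2/(2\eta^2)-rs/\eta+o(1/\eta).
\end{align}
\end{subequations}

\subsection{Asymptotically optimal attacks}\label{sec:lower}
The attacker follows $u^\circ$, estimates the disturbance in the direction $e$, and cancels the estimate near the end.

Fix $t_0<T$ and $l\in C^1$ vanishing on $[t_0,T]$, and put $\sigma_l^2:=\|e-G^*l\|^2+\|l\|^2$. By (A3), there is $q\in L^2$ supported in $[t_0,T]$ with $\langle e,q\rangle=1$. Fix $\mu>\sigma_l\Phi^{-1}(c)$ and define the causal attack
\begin{gather*}
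\theta:=u^\circ+\eta(\mu-\hat N_\eta)q,\\
\hat N_\eta:=\frac1\eta\int_0^{t_0}l\,\big(dy-h(t,z^\circ)dt\big).
\end{gather*}
On $[0,t_0]$ we have $z=z^\circ+\eta w$. By causality of $h$, (A2) and \eqref{eq:wiener}, $\hat N_\eta\to\int G^*l\,dw+\int l\,dv$ almost surely. Thus
\[
N_\eta:=\int e\,dw+\mu-\hat N_\eta\ \to\ N\sim\mathcal N(\mu,\sigma_l^2).
\]
Since $z=z^\circ+\eta(w+(\mu-\hat N_\eta)Iq)$, we have $F(z)/\eta\to N$. So $\gamma(\theta)\to\Phi(\mu/\sigma_l)>c$, and the attack is feasible for small $\eta$.

Let $L$ be the likelihood ratio of $(z,y)$ under this attack relative to no attack. By \eqref{eq:girsanov}, under the attack,
\begin{align*}
\log L&=\frac1\eta\int\theta\,dw+\frac{\|\theta\|^2}{2\eta^2}
=\frac{r^2}{2\eta^2}+\frac r\eta N_\eta\\
&\quad+(\mu-\hat N_\eta)\int q\,dw+\frac12(\mu-\hat N_\eta)^2\|q\|^2 .
\end{align*}
The last two terms have finite limits almost surely.

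Fix $s'<s$ and put $\lambda:=\exp(r^2/(2\eta^2)+rs'/\eta)$. By \eqref{eq:logs}, $\lambda\epsilon_\eta\to0$. Every detector with $\alpha(\phi)\le\epsilon_\eta$ satisfies
\[
1-\beta(\theta,\phi)\le\Pr\nolimits_\theta\{L>\lambda\}+\lambda\epsilon_\eta,
\]
and the right side tends to $\Pr\{N>s'\}$. Hence $\liminf\beta^-\ge\Phi((s'-\mu)/\sigma_l)$.

Let $s'\uparrow s$ and $\mu\downarrow\sigma_l\Phi^{-1}(c)$. As $t_0$ varies, the permitted $l$ are dense in $L^2$. So \eqref{eq:primal} gives
\begin{equation}\label{eq:liminf}
\liminf\beta^-\ge\Phi(s/\sigma-\Phi^{-1}(c)).
\end{equation}

\subsection{Asymptotically optimal detectors}\label{sec:upper}
The detector again uses a shadow, now displaced in a direction that the attacker's sensor sees poorly.

Fix $k\in C^1$ with $\langle e,k\rangle=1$, and numbers $s'>s$ and $\rho>s'(\|k\|^2+\|Gk\|^2)^{1/2}$. Put $C_k:=|k(T)|+\int|\dot k|dt$. By (A2) we can choose $\delta>0$ such that
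\begin{equation}\label{eq:delta1}
s'(r-C_k\delta)>rs
\end{equation}
and, for all small $\eta$ and all $\zeta$ with $\|\zeta-z^\circ\|_\infty\le\delta$,
\begin{equation}\label{eq:delta2}
\|s'k\|^2+\eta^{-2}\|h(\zeta+\eta s'Ik)-h(\zeta)\|^2\le\rho^2 .
\end{equation}
Let $\chi:\W\to[0,1]$ be Lipschitz, equal to $1$ within distance $\delta/2$ of $z^\circ$ and to $0$ at distance $\delta$ or more. With $\tilde z:=z-\eta s'Ik$, define
\begin{equation}\label{eq:phieta}
\phi(z):=\min\big\{1,\,(1-\chi(z))\one_A(z)+\chi(\tilde z)\one_A(\tilde z)\big\}.
\end{equation}

\subsubsection{False alarm rate}
Schilder's theorem \cite[Theorem 5.2.3]{dembo} states that every closed $\mathcal C\subset\W$ satisfies
\[
\limsup_{\eta\to0}\eta^2\log\Pr\{\eta w\in\mathcal C\}\le-\tfrac12\inf\{\|u\|^2:Iu\in\mathcal C\}.
\]
The infimum is attained when it is finite. For $\mathcal C=\{F\ge0,\ \|z-z^\circ\|_\infty\ge\delta/2\}$ it therefore exceeds $r^2$, by (A1). So the first summand in \eqref{eq:phieta} has nominal mean $o(\epsilon_\eta)$.

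By the Cameron--Martin formula, the second summand has nominal mean
\[
\E\Big[(\chi\one_A)(\eta w)\exp\Big(-s'\int k\,dw-\tfrac12\|s'k\|^2\Big)\Big].
\]
Where $\chi(\eta w)>0$, integration by parts and $\int k\,dz^\circ=r$ give $\eta\int k\,dw\ge r-C_k\delta$. The mean is thus at most $p_\eta\exp(-s'(r-C_k\delta)/\eta)$. This is $o(\epsilon_\eta)$ by \eqref{eq:logs} and \eqref{eq:delta1}. Hence $\alpha(\phi)\le\epsilon_\eta$ for small $\eta$.

\subsubsection{Miss probability}
Fix any attack with $\gamma(\theta)\ge c$. Choose $\nu\in[0,1]$ such that
\[
\E_\theta[(1-\chi(z))\one_A(z)]=\nu\,\E_\theta[1-\chi(z)],
\]
and put $\psi:=\chi\one_A+\nu(1-\chi)$. Then $\E_\theta\psi(z)=\gamma(\theta)$.

Let $\tau(\zeta)$ be the first time at which $|\zeta(t)-z^\circ(t)|\ge\delta$, or $T$ if there is none. Since $\psi=\nu$ whenever this distance reaches $\delta$, $\psi$ is a function of the path stopped at $\tau$.

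After division by $\eta$, the pair $(\tilde z,y)$ obeys the closed loop perturbed by
\[
\Delta=\big(-s'k,\ \eta^{-1}(h(z)-h(\tilde z))\big).
\]
Up to time $\tau=\tau(\tilde z)$, the path $\tilde z$ agrees with $\zeta:=z^\circ+(\tilde z-z^\circ)(\cdot\wedge\tau)$, and $\|\zeta-z^\circ\|_\infty\le\delta$. Causality of $h$ and \eqref{eq:delta2} give $\int_0^\tau|\Delta|^2dt\le\rho^2$. By Lemma~\ref{lem:np}, $\E_\theta\psi(\tilde z)\ge\Psi_\rho(c)$.

Finally, $|\chi(z)-\chi(\tilde z)|\le C\eta$ for a constant $C$ that does not depend on the attack. So the sum in \eqref{eq:phieta} is at most $1+C\eta$, and
\begin{align*}
\E_\theta\phi(z)&\ge\nu\,\E_\theta[1-\chi(z)]+\E_\theta[(\chi\one_A)(\tilde z)]-C\eta\\
&\ge\E_\theta\psi(\tilde z)-2C\eta\ \ge\ \Psi_\rho(c)-2C\eta .
\end{align*}
Thus $\limsup\beta^+\le\Phi(\rho-\Phi^{-1}(c))$. By \eqref{eq:dual} and the density of $C^1$ in $L^2$, $\rho$ can be taken arbitrarily close to $s/\sigma$. Together with \eqref{eq:liminf}, this proves Theorem~\ref{thm:small}.

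\subsection{Worst-case value of the game}\label{sec:worst}
Inequality \eqref{eq:valuebound} follows at once from Theorem~\ref{thm:main}.

For (i), the attack $\theta=(\Phi^{-1}(c)-\Phi^{-1}(p))e$ has $\gamma(\theta)=c$. If $\alpha(\phi)\le\epsilon$, Lemma~\ref{lem:np} with $\Delta=-\theta$ gives $\epsilon\ge\Psi_{\|\theta\|}(1-\beta(\theta,\phi))$. Equivalently, $\beta(\theta,\phi)\ge\Phi(s-\Phi^{-1}(c))$.

For (ii), take $e\in C^1$ with $\|e\|=1$ and $e(T)\ne0$, and let $F(z)=\int e\,dz-1$. Then (A1)--(A3) hold with $r=1$ and $G=h\circ I$. Because $h$ is linear, the game with noise level $\eta$ is the game of Section~\ref{sec:problem} with the same sensor and the unsafe event $\{\int e\,dz>1/\eta\}$. By Theorem~\ref{thm:small}, its lower value tends to \eqref{eq:limit}. Such $e$ are dense in the unit sphere of $L^2$, and the infimum of \eqref{eq:sigma} over that sphere is $1/(1+g^2)$. This proves Corollary~\ref{cor:worst}.

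\section{Discussion}
\subsection{The probability of covert misguidance}
Fix an attack through a sensor of gain $g$, and let $L$ now denote the density of the law of $z$ with respect to $P$. The largest detection probability at false alarm rate $u$ is $\pi(u)=\int_0^uL^*$, where $*$ denotes the decreasing rearrangement under $P$. Since $P$ has no atoms, it is attained by a set of probability $u$. Using that set as $A$ in Theorem~\ref{thm:main} gives, for $0<u'\le u<1$,
\begin{multline}\label{eq:roc}
\Phi^{-1}(\pi(u))\le\Phi^{-1}(\pi(u'))\\+\sqrt{1+g^2}\,\big(\Phi^{-1}(u)-\Phi^{-1}(u')\big).
\end{multline}
So the optimal operating characteristic has slope at most $\sqrt{1+g^2}$ in normal-deviate coordinates. This lets us bound the probability that an attack succeeds and is missed in the same run.

\begin{corollary}
For every sensor of gain $g$ and every $\epsilon\le p$, there is a detector with $\alpha(\phi)\le\epsilon$ such that all attacks satisfy
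\[
\Pr\nolimits_\theta\{z\in A,\text{ no alarm}\}\le2\Phi\big(\tfrac s2\sqrt{1+g^2}\big)-1 .
\]
\end{corollary}
\begin{proof}
Put $\rho=s\sqrt{1+g^2}$. For a given attack, raise the alarm on a subset of $A$ of probability $\epsilon$ on which $L$ is largest. Under the attack, the rest of $A$ has probability
\[
\int_\epsilon^p(L\one_A)^*\le\pi(p)-\pi(\epsilon)\le\pi(p)-\Psi_\rho(\pi(p)),
\]
by \eqref{eq:roc}. This is at most $\max_t[\Phi(t)-\Phi(t-\rho)]=2\Phi(\rho/2)-1$.

The attack densities form a convex subset of $L^1(P)$, since attacks can be mixed through the seed. The set $\{0\le\phi\le\one_A:\ \alpha(\phi)\le\epsilon\}$ is convex and weak$^*$ compact in $L^\infty(P)$. The payoff $\E^P[L(\one_A-\phi)]$ is affine and continuous in each argument. Sion's minimax theorem \cite{sion} therefore gives one detector that meets the bound for all attacks.
\end{proof}

Unlike $\phi^*$, this detector is not explicit and may depend on the sensor.

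\subsection{Relative entropy and the second-order term}
For a constant bias, the variance rate $\bar V$ of the log-likelihood ratio is twice the relative entropy rate $\bar D$ \cite{tanaka}. Feedback of bounded gain can reduce this ratio only by a bounded factor.

\begin{corollary}
Consider attacks on horizons $T\to\infty$, through sensors of a common gain $g$. Suppose that, under the attacks, $(\log L-T\bar D)/\sqrt T$ converges in law to $\mathcal N(0,\bar V)$, with $\bar D>0$ and $\bar V\ge0$. Then
\[
\bar V\ge\frac{2\bar D}{1+g^2}.
\]
\end{corollary}
\begin{proof}
Put $u=\exp(-T\bar D+\sqrt T)$ and $u'=T^{-1}\exp(-T\bar D-\sqrt T)$. Markov's inequality gives $P\{L>1/u\}\le u$, so $\liminf\pi(u)\ge\Phi(\bar V^{-1/2})$. Also
\[
\pi(u')\le\Pr\nolimits_\theta\{\log L>T\bar D+\sqrt T\}+1/T,
\]
so $\limsup\pi(u')\le\Phi(-\bar V^{-1/2})$. Here $0^{-1/2}=\infty$.

Since $\Phi^{-1}(t)=-\sqrt{2\log(1/t)}+o(1)$ as $t\to0$, we have $\Phi^{-1}(u)-\Phi^{-1}(u')\to2(2\bar D)^{-1/2}$. Now \eqref{eq:roc} gives $\bar V^{-1/2}\le\sqrt{1+g^2}\,(2\bar D)^{-1/2}$.
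\end{proof}

In this setting, an attacker cannot remove the fluctuations of order $\sqrt T$ that relative entropy ignores. This is a counterpart, for nonlinear feedback loops, of the anticoncentration results in \cite{eldanlee,lehec}.

\subsection{The role of the assumptions}
Some limit on the sensor is necessary. Apply Corollary~\ref{cor:worst}(ii) to $h=\kappa z(t)$ and let $\kappa\to\infty$. The worst-case value tends to one for every $s>0$.

The restriction $\epsilon\le p$ cannot be dropped either, even for $g=0$. In the model of \cite{tanaka}, let the attacker inject a very large bias with probability $c$ and do nothing otherwise. Then $\gamma(\theta)\ge c$, and every admissible detector misses with probability at least $(1-c)(1-\epsilon)$. In contrast, \eqref{eq:tswi} tends to zero as $T\to\infty$ with $\epsilon$ fixed. This does not contradict \cite{tanaka}, where attacks are not randomized.

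\section{Future work}
Our detector observes the whole forcing. Under sensor spoofing, the unsafe event may not be determined by the detector's data, and our results do not cover that case. At a fixed noise level, Theorem~\ref{thm:main} only bounds the value of an individual nonlinear game, and its exact saddle point remains unknown. It would also be useful to extend Theorem~\ref{thm:small} to several minimum-energy attacks, and to quantify the loss when $\xi$ is estimated by simulation.

\begin{thebibliography}{99}
\bibitem{bhatti} J.~Bhatti and T.~E. Humphreys, ``Hostile control of ships via false GPS signals: Demonstration and detection,'' \emph{Navigation}, vol.~64, 2017.
\bibitem{bai} C.-Z. Bai, F.~Pasqualetti, and V.~Gupta, ``Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs,'' \emph{Automatica}, vol.~82, 2017.
\bibitem{guo} Z.~Guo, D.~Shi, K.~H. Johansson, and L.~Shi, ``Worst-case stealthy innovation-based linear attack on remote state estimation,'' \emph{Automatica}, vol.~89, 2018.
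\bibitem{patil} A.~Patil, K.~Morgenstein, L.~Sentis, and T.~Tanaka, ``Path integral methods for synthesizing and preventing stealthy attacks in nonlinear cyber-physical systems,'' arXiv:2504.17118, 2025.
\bibitem{zhou} H.~Zhou and R.~Hu, ``Optimal design of stealthy attacks in partially observed linear systems: A likelihood-based approach,'' arXiv:2605.05545, 2026.
\bibitem{tanaka} T.~Tanaka, K.~Sawada, Y.~Watanabe, and M.~Iwamoto, ``Covert vehicle misguidance and its detection: A hypothesis testing game over continuous-time dynamics,'' arXiv:2409.05185, 2024.
\bibitem{eldanlee} R.~Eldan and J.~R. Lee, ``Regularization under diffusion and anticoncentration of the information content,'' \emph{Duke Math. J.}, vol.~167, pp.~969--993, 2018.
\bibitem{lehec} J.~Lehec, ``Regularization in $L_1$ for the Ornstein--Uhlenbeck semigroup,'' \emph{Ann. Fac. Sci. Toulouse Math.}, vol.~25, pp.~191--204, 2016.
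\bibitem{gozlan} N.~Gozlan, M.~Madiman, C.~Roberto, and P.-M. Samson, ``Deviation inequalities for convex functions motivated by the Talagrand conjecture,'' arXiv:1706.08688, 2017.
\bibitem{shaposhnikov} A.~Shaposhnikov, ``Some remarks on Talagrand's convolution conjecture,'' arXiv:2609.11290, 2026.
\bibitem{liptser} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}. Springer, 1977.
\bibitem{smith} A.~Smith and A.~Thakurta, ``Fully adaptive composition for Gaussian differential privacy,'' arXiv:2210.17520, 2022.
\bibitem{koskela} A.~Koskela, M.~Tobaben, and A.~Honkela, ``Individual privacy accounting with Gaussian differential privacy,'' arXiv:2209.15596, 2022.
\bibitem{barthe} F.~Barthe and B.~Maurey, ``Some remarks on isoperimetry of Gaussian type,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~36, 2000.
\bibitem{eldan} R.~Eldan, ``A two-sided estimate for the Gaussian noise stability deficit,'' \emph{Invent. Math.}, vol.~201, 2015.
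\bibitem{borell} C.~Borell, ``The Brunn--Minkowski inequality in Gauss space,'' \emph{Invent. Math.}, vol.~30, pp.~207--216, 1975.
\bibitem{dembo} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.
\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, 1958.
\end{thebibliography}

\end{document}
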